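# The Limits of Fourier Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected policy gradients replace the sampling of actions with exact integration. Fellows, Ciosek and Whiteson carried out this integration for a Gaussian policy and a radial basis function (RBF) critic, and argued that their Fourier method extends to almost any policy. We show that, for this critic, it extends efficiently to no other factorised policy. For every non-Gaussian noise law, with no assumption on moments or smoothness, the gradient of a single RBF node is #P-hard to compute. This holds even if the node is arbitrarily close to isotropic, and even if it is drawn at random. Under the randomised exponential time hypothesis, accuracy $\varepsilon$ costs time $\varepsilon^{-\Omega(1)}$, so no method improves on sampling by more than a polynomial. For laws with finite moments, no smooth non-polynomial radial profile restores tractability.

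## 1 Introduction

A *policy gradient* method improves a stochastic policy by differentiating the expected value of a critic. The expectation over actions is usually sampled, so an error of $\varepsilon$ costs about $\varepsilon^{-2}$ samples. *Expected policy gradients* (Ciosek & Whiteson, 2018; 2020) evaluate it in closed form, at a cost polynomial in $\log(1/\varepsilon)$. The first such formulae were for polynomial critics.

Fellows, Ciosek and Whiteson (2018) wrote the expectation as an inverse Fourier transform and evaluated it for trigonometric and RBF critics under a Gaussian policy. Since most common distributions have a known characteristic function, they concluded that these critics are tractable for almost all policies. This leaves open whether the inverse transform can be evaluated when the policy is not Gaussian.

In this paper, we answer that question for every policy with independent, identically distributed noise in each coordinate. An RBF critic is intractable unless the noise is Gaussian. Laplace, Cauchy, Beta and squashed Gaussian noise are all hard, as is a mixture of two distinct Gaussians, however close they are. The hardness persists if only the direction of the gradient is wanted, if the critic is random, or if the coordinates are grouped into agents. A second theorem covers general radial profiles.

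Earlier hardness results for such integrals concern particular measures or finitely many spin values (Section 4.4). To our knowledge, none covers all laws or identifies the Gaussian as the only exception.

Our proof uses the Fourier representation itself. After Gaussian smoothing, every non-Gaussian law has a complex zero. At that zero, one Taylor coefficient of the expected critic counts perfect matchings, and it can be recovered from gradients at real, well-conditioned instances.

## 2 Background

### 2.1 Policy Gradient Methods

We fix a state and omit it from the notation. The policy draws $a=\mu-\xi\in\mathbb R^n$, where the coordinates of $\xi$ are independent with a fixed law $\nu$. The law of $\xi$ is the *auxiliary policy* of Fellows et al. Point masses count as Gaussian. A *radial critic* with profile $\psi$ is

$$\hat Q(a)=\psi\big((a-l)^\top S^{-1}(a-l)\big),\qquad S\succ0,$$

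and an *RBF node* is the case $\psi(q)=e^{-q/2}$. The expected critic and the policy gradient are

$$E=\mathbb E\,\hat Q(a),\qquad \hat I=\nabla_\mu E .$$

Both depend only on $x=\mu-l$ and $S$.

An algorithm receives a rational instance $(x,S)$ of bit length $L$ and an accuracy $\varepsilon=2^{-b}$, with $b$ in unary. It must return a vector within $\varepsilon$ of $\hat I$. The problem is *tractable* if this takes time $\mathrm{poly}(L,b)$, as it does whenever there is an efficiently evaluable closed form. Randomised algorithms succeed with probability $2/3$, which we amplify by taking medians.

Fix rationals $s>0$ and $0<\delta\le s/10$. The *nearly isotropic* instances are

$$\mathcal K_n=\{(x,S):\ \|x\|_\infty\le\delta,\ \|S-sI\|\le\delta\},$$

where the matrix norm is the operator norm. Implied constants may depend on $\nu,\psi,s,\delta$, and reductions may contain finitely many rational constants depending on these.

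### 2.2 Fourier Analysis

For an RBF node, $E=\det(2\pi S)^{1/2}Z_S(x)$, where

$$Z_S(x)=\mathbb E\,\mathcal N(0,S)(x-\xi)=\frac1{(2\pi)^n}\int\prod_{j=1}^n\mathcal F(\nu)(\omega_j)\;e^{-\frac12\omega^\top S\omega+i\omega^\top x}\,d\omega. \tag{1}$$

This is the convolution formula of Fellows et al. On $\mathcal K_n$ the determinant factor is efficiently computable and lies between $2^{-O(n)}$ and $2^{O(n)}$. We can therefore pass between $\hat I$ and $\nabla Z_S(x)$ at a cost of $O(n)$ bits.

Since $|\mathcal F(\nu)|\le1$, formula (1) extends holomorphically to complex $x$ and complex symmetric $S$ with $\|S-sI\|\le s/2$. Bounding the integrand by $e^{-s\|\omega\|^2/4-\omega^\top\operatorname{Im}x}$ gives

$$|Z_S(x)|\le(\pi s)^{-n/2}\,e^{\|\operatorname{Im}x\|^2/s}. \tag{2}$$

We write $f_r=\nu*\mathcal N(0,r)$ for the smoothed density, so that $Z_{rI}(x)=\prod_jf_r(x_j)$.

### 2.3 Computational Complexity

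The *randomised exponential time hypothesis* (rETH) states that, for some $\alpha>0$, no randomised algorithm decides 3-SAT on $N$ variables in time $O(2^{\alpha N})$. We use three known facts.

**(F1)** The permanent of a 0/1 matrix is #P-hard (Valiant, 1979).

**(F2)** Under rETH, there is $\alpha>0$ such that no randomised algorithm computes the permanent of a $\{-1,0,1\}$ matrix with $m$ nonzero entries in time $O(2^{\alpha m})$. This follows from the linear-size reduction in Theorem 1.3(i) of Dell et al. (2014) and the sparsification lemma of Impagliazzo et al. (2001).

**(F3)** Under rETH, there is $\alpha>0$ such that, for every sufficiently large fixed $d$, no randomised algorithm detects a $(d+1)$-clique in a $v$-vertex graph in time $O(v^{\alpha d})$. This is the standard consequence of the exponential lower bound for 3-colouring (Impagliazzo et al., 2001): split the vertices into $d+1$ equal groups and join compatible proper colourings of different groups.

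## 3 Main Result

If $\nu=\mathcal N(0,\sigma^2)$, then $Z_S=\mathcal N(0,S+\sigma^2I)$, which gives the update of Fellows et al. We now show that every other law is hard.

**Theorem 1 (Hardness of RBF Policy Gradients).** *Let $\nu$ be any non-Gaussian probability measure on $\mathbb R$, and let the critic be an RBF node. The following hold even for instances in $\bigcup_n\mathcal K_n$.*

1. *Computing $\hat I$ to accuracy $2^{-b}$ is #P-hard under polynomial-time Turing reductions.*
2. *Under rETH, there is $c>0$ such that no randomised algorithm attains accuracy $\varepsilon$ in time $\mathrm{poly}(L)\,\varepsilon^{-c}$.*

*Proof.* Let $M$ be a $k\times k$ matrix over $\{-1,0,1\}$ with $m$ nonzero entries. We compute $\operatorname{per}M$ in polynomial time using gradient queries of length $\mathrm{poly}(m)$ and accuracy $2^{-O(m)}$. Both claims then follow from (F1) and (F2).

**Encoding the matrix.** We may assume that $M$ has no zero row or column, so that $n:=2k\le2m$. View $M$ as a signed bipartite graph on $n$ vertices with degrees $d_u$. Let $A$ be its symmetric signed adjacency matrix, with entry $(u,v)$ divided by $d_ud_v$. The absolute row sums of $A$ are at most one, so $\|A\|\le1$. Also

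$$\sum_{\text{perfect matchings }P}\ \prod_{\{u,v\}\in P}A_{uv}=\frac{\operatorname{per}M}{\prod_ud_u},\qquad \prod_ud_u\le4^m .$$

By Lemma 1 in Appendix A, there is a rational $r\in(s,s+\delta/2)$ such that $f:=f_r$ has a simple zero $z\in\mathbb C$. Define

$$H(t,y)=Z_{rI+tA}(y\mathbf 1),$$

and let $h(y)$ be the coefficient of $t^k$ in its Taylor series at $t=0$.

Differentiating (1) in $t$ multiplies the integrand by $\sum_{u<v}A_{uv}(i\omega_u)(i\omega_v)$. Each factor $i\omega_u$ is a derivative in $x_u$, so

$$h(y)=\frac1{k!}\Big(\sum_{u<v}A_{uv}\,\partial_u\partial_v\Big)^k\prod_{u=1}^nf(x_u)\,\Big|_{x=y\mathbf 1}.$$

At $y=z$, a term of the expansion vanishes unless every coordinate is differentiated. There are only $2k=n$ derivatives, so each coordinate is differentiated exactly once. The surviving terms are therefore the perfect matchings, each in $k!$ orders. Hence

$$\operatorname{per}M=\frac{h(z)}{f'(z)^n}\prod_ud_u. \tag{3}$$

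It remains to evaluate (3) from real queries.

**From gradients to values.** Since $f$ is analytic and non-constant, there is a rational $y_0\in[-\delta,\delta]$ with $f'(y_0)\ne0$. For $(x,S)\in\mathcal K_n$, the instance $((x,y_0),\,S\oplus r)$ lies in $\mathcal K_{n+1}$. The last coordinate of $\nabla Z$ there is $Z_S(x)f'(y_0)$, and a one-dimensional query gives $f'(y_0)$. So we can evaluate $Z$ on $\mathcal K_n$, losing $O(n)$ bits. In particular, we can evaluate $f$ on $[-\delta,\delta]$.

**Continuation.** Fix an integer $R\ge|z|+2$. By (2), $|H|\le2^{O(n)}$ for complex $|t|\le\delta$ and $|y|\le2R$. Cauchy's estimate then gives $|h|\le2^{O(n)}$ for $|y|\le 2R$.

Let $B$ be a sufficiently large constant multiple of $m$. Lemma 2 in Appendix B reconstructs a bounded holomorphic function on the unit disc from its values on $(0,2^{-p}]$. For fixed $p$, it loses only a constant factor in the number of correct bits. We apply it three times.

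- For rational $y\in(0,\delta/2]$, apply it to $w\mapsto H(\delta w/2,y)$ with $p=1$. The coefficient of $w^k$ gives $h(y)$ to any required accuracy $2^{-O(m)}$.
- Apply it to $w\mapsto h(Rw)$, with $p$ fixed so that $2^{-p}R\le\delta/2$. The previous step supplies the values. We obtain a polynomial within $2^{-B}$ of $h$ on $|y|\le R$.
- Apply it in the same way to $w\mapsto f(Rw)$.

All queries are nearly isotropic and have accuracy $2^{-O(m)}$.

**Locating the zero.** Fix a complex rational $\lambda$ close to $1/f'(z)$. The map $y\mapsto y-\lambda f(y)$ contracts a small disc around $z$ with ratio at most $1/2$. Start from a fixed rational point of this disc and iterate $B$ times, using the approximating polynomial for $f$ and rounding to $B$ bits. This gives $z$ within $O(2^{-B})$. By Cauchy's estimate, differentiating the polynomial gives $f'(z)$ within $O(2^{-B})$.

The function $h$ is $2^{O(n)}$-Lipschitz near $z$, and $f'(z)$ is a nonzero constant. We therefore obtain the right side of (3) with error $2^{O(m)-B}<1/2$, and round to the nearest integer. ∎

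The factor $E$ affects only the length of the update $\hat I=E\,\nabla_\mu\log E$, so one might hope that the direction is easier. Appendix C shows that it is not, even when all one-dimensional integrals are available.

**Corollary 1.1 (Direction of the Update).** *Let $\nu$ be non-Gaussian. Suppose that, for each fixed rational $r>0$, the function $f_r$ can be evaluated on $[-\delta,\delta]$ to $b$ bits in polynomial time. Then both conclusions of Theorem 1 hold for computing $\nabla_\mu\log E$, and for computing $\hat I/\|\hat I\|$ when $\hat I\neq0$.*

We next ask whether another radial profile would help. Call $\psi$ *admissible* if:

- $t\mapsto\psi(t^2)$ is continuously differentiable on $\mathbb R$, with polynomially bounded derivative; and
- on some open interval $J\subset(0,\infty)$, $\psi$ is smooth and is not a polynomial.

Multiquadrics, inverse multiquadrics, thin-plate splines and differentiable Matérn kernels are all admissible.

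**Theorem 2 (General Radial Critics).** *Let $\nu$ be non-Gaussian with all moments finite, let $\psi$ be admissible, and allow all instances $(x,S)$. Under rETH, for every $C$ there is $c>0$ such that no randomised algorithm attains accuracy $\varepsilon$ in time $O(L^C\varepsilon^{-c})$. In particular, the problem is not tractable.*

*Proof.* Infinitely many cumulants $\kappa_d$ of $\nu$ are nonzero. Otherwise the moment series would converge everywhere, and the characteristic function would be the exponential of a polynomial. Marcinkiewicz's theorem (1939) says that such a law is Gaussian.

Fix a large $d$ with $\kappa_d\ne0$ and put $k=\binom{d+1}2$. We detect $(d+1)$-cliques with a constant number of queries. In this proof, multiplicative constants may depend on $d$, while constants in exponents of $v$ are absolute.

**Moments of a positive definite form.** Choose a rational $\rho>0$ with $\rho^2\in J$ and $\psi^{(k+1)}(\rho^2)\ne0$. The function $\chi(y,u)=\partial_y\psi(y^2+u)$ is polynomially bounded on $\mathbb R\times[0,\infty)$ and smooth near $(\rho,0)$. Put $c_j=2\rho\,\psi^{(j+1)}(\rho^2)/j!$, so that $c_k\neq0$. For some $K$, all real $y$ and all $u\ge0$,

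$$\Big|\chi(\rho+y,u)-\sum_{j=0}^kc_ju^j\Big|\le K\big(|y|+u^{k+1}\big)(1+|y|+u)^K. \tag{4}$$

Near $(y,u)=(0,0)$ this is Taylor's theorem, and elsewhere it follows from polynomial growth.

Let $q$ be a positive definite integer quadratic form whose coefficients have absolute sum at most an integer $\Gamma\ge1$. By Minkowski's inequality, each fixed moment of $q(\xi)/\Gamma$ is $O(1)$. Take a rational $0<\lambda\le1/\Gamma$ and put $\theta=\lambda^{k+1}$. Add an action coordinate $a_0$, set $\mu=0$, and query the radial critics

$$\psi\big((\rho+\theta a_0)^2+\ell\lambda\,q(a)\big),\qquad \ell=1,\dots,k+1,$$

at accuracy $\varepsilon=\theta^2$. By (4), coordinate $0$ of the answer, divided by $\theta$, is

$$\mathbb E\,\chi\big(\rho-\theta\xi_0,\ \ell\lambda q(\xi)\big)+O(\theta)=\sum_{j=0}^kc_j(\ell\lambda)^j\,\mathbb E\,q(\xi)^j+O\big((\lambda\Gamma)^{k+1}\big).$$

The $k$th finite difference in $\ell$, divided by $k!\lambda^k$, equals $c_k\mathbb E\,q^k+O(\lambda\Gamma^{k+1})$. Take $\lambda$ to be a small constant times $\Gamma^{-k-1}$. We then obtain $c_k\mathbb E\,q^k$ to any prescribed constant accuracy, with $1/\varepsilon=O(\Gamma^{2(k+1)^2})$.

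**Products of arbitrary forms.** If $q$ is not positive definite, then $q+\ell(\Gamma+1)\|\xi\|^2$ is positive definite for $\ell\ge1$. Its $k$th moment is a polynomial of degree at most $k$ in $\ell$. So $\mathbb E\,q^k$ is a fixed linear combination of the moments for $\ell=1,\dots,k+1$. The polarisation identity

$$q_1\cdots q_k=\frac1{k!}\sum_{T\subseteq\{1,\dots,k\}}(-1)^{k-|T|}\Big(\sum_{j\in T}q_j\Big)^k$$

now gives $c_k\mathbb E[q_1\cdots q_k]$ to any prescribed constant accuracy, for arbitrary integer forms.

**Counting cliques.** Let $A$ be the adjacency matrix of a simple graph on $v$ vertices. For $i\in\{0,\dots,d\}$ and each vertex $u$, let $X_{iu}$ be a sum of $N$ coordinates of $\xi$, with different sums using disjoint coordinates. Put

$$P(N)=\mathbb E\prod_{0\le i<j\le d}\ \sum_{u,u'}A_{uu'}X_{iu}X_{ju'} .$$

This is the expectation of a product of $k$ quadratic forms. In each term of its expansion, block $i$ contributes a factor

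$$\mathbb E[X_{iu_1}\cdots X_{iu_d}]=\sum_\pi\prod_{T\in\pi}N\kappa_{|T|},$$

where $\pi$ ranges over the partitions of $\{1,\dots,d\}$ on whose parts $j\mapsto u_j$ is constant.

This factor is a polynomial in $N$ of degree at most $d$ with no constant term. Its linear coefficient is $\kappa_d$ if $u_1=\dots=u_d$, and zero otherwise. Hence $P$ has degree at most $2k$, and its coefficient of $N^{d+1}$ is $\kappa_d^{d+1}$ times the number of ordered $(d+1)$-cliques. Interpolating $c_kP$ at $N=1,\dots,2k+1$, with a small enough constant error, decides whether that number is zero.

The forms used have $O(v)$ variables and $\Gamma=O(v^3)$. Each query, including the inverted matrix $S$, has length $O(v^4)$. The total time is therefore $O(v^{4C+O(1)+O(cd^4)})$. Choosing $d$ large and then $c$ small contradicts (F3). ∎

## 4 Applications

### 4.1 Revisiting Fourier Policy Gradients

Laplace noise has unbounded support and the elementary characteristic function $1/(1+\omega^2)$, so it meets the conditions given by Fellows et al. Their identity (1) holds for it, but Theorem 1 shows that the inverse transform is #P-hard. Their mixture formula is also valid, but a product of $n$ two-component mixtures has $2^n$ components.

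The three critic families they discuss now compare as follows.

| Critic | Gaussian $\nu$ | Any other $\nu$ |
|---|---|---|
| Trigonometric | closed form | closed form in $\mathcal F(\nu)$ |
| Polynomial of fixed degree | closed form | closed form in the moments, if finite |
| RBF node | closed form | #P-hard |

An RBF node with diagonal $S$ reduces to one-dimensional integrals. Since $\delta$ is arbitrary, Theorem 1 shows that this case does not extend to any neighbourhood of fixed radius.

The lower bound is matched, up to its exponent, by sampling. An RBF node satisfies $\|\nabla\hat Q\|^2\le1/\lambda_{\min}(S)$. On $\mathcal K_n$, averaging $O(\varepsilon^{-2})$ samples of $\nabla\hat Q(a)$ therefore attains accuracy $\varepsilon$. For every efficiently samplable non-Gaussian law, the optimal dependence on accuracy under rETH is thus $\varepsilon^{-\Theta(1)}$.

### 4.2 Random Critics

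The hard critics need not be chosen by an adversary. Regard an instance as a point of $\mathbb R^{n+n(n+1)/2}$. Let $\mathcal B_n$ be any full-dimensional box whose rational corners are computable in time $\mathrm{poly}(n)$, with at least 99% of its volume in $\mathcal K_n$. Draw an instance uniformly from $\mathcal B_n$ and round its entries down to $b$ binary places. If the result is not positive definite, any answer counts as correct.

**Corollary 1.2 (Average-Case Hardness).** *Let $\nu$ be non-Gaussian and let the critic be an RBF node. Suppose that, for all $n$ and $b$, an algorithm running in time $\mathrm{poly}(n,b)$ attains accuracy $2^{-b}$ on this random instance with probability at least $9/10$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

*Proof.* Given any target $Y\in\mathcal K_n$, draw $X$ uniformly from $\mathcal B_n$. Let $h(w)$ be one coordinate of $\nabla Z$ at $X+w(Y-X)$. With probability at least $0.99$ we have $X\in\mathcal K_n$. In that case the scale matrix stays within $5\delta\le s/2$ of $sI$ for $|w|<2$. By (2) and Cauchy's estimate, $|h|\le2^{O(n)}$ there.

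For a suitable $p=\mathrm{poly}(n)$ and all $0\le w\le2^{-p}$, the law of $X+w(Y-X)$ is within $0.01$ of the law of $X$ in total variation. Run the algorithm at the nodes of Lemma 2, with $b$ a sufficiently large polynomial in $n$ and the number of bits wanted at $Y$. Rounding changes $\nabla Z$ by at most $2^{O(n)-b}$.

Each query fails with probability at most $0.11$. By Markov's inequality, more than two fifths of them fail with probability at most $0.275$. Polynomially many random bits of $X$ determine all the rounded queries, except with probability $0.01$. So Lemma 2 recovers $h(1)$ to the required accuracy with probability above $2/3$. Amplifying, repeating for each coordinate and applying Theorem 1 completes the proof. ∎

### 4.3 Multi-Agent Policies

Fellows et al. motivate richer policies by multi-agent problems. Suppose that $n$ agents draw their noise independently from a law $\nu$ on $\mathbb R^p$, with $p$ fixed. The coordinates within one agent may be arbitrarily dependent.

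**Corollary 1.3 (Independent Agents).** *Unless $\nu$ is a possibly degenerate Gaussian, both conclusions of Theorem 1 hold for the joint policy on $\bigcup_n\mathcal K_{np}$.*

*Proof.* Let $F=\nu*\mathcal N(0,sI_p)$. The function $\log F$ is real analytic. It is not quadratic, since $\nu$ is not Gaussian. So there are a rational unit vector $e$ and a rational point $u$, with $\|u\|_\infty\le\delta/2$, such that $\partial_e^3\log F(u)\ne0$.

Weight $\nu$ by the $\mathcal N(0,sI_{p-1})$ density of the component of $\xi-u$ orthogonal to $e$. Let $\nu'$ be the image of this finite measure under $\xi\mapsto e^\top(\xi-u)$. Then $F(u+te)=(\nu'*\mathcal N(0,s))(t)$, so $\nu'$ is not a multiple of a Gaussian. For

$$x=(u+t_1e,\dots,u+t_ne),\qquad S=sI+(T-sI)\otimes ee^\top,$$

the Gaussian density factorises, and $Z_S(x)$ equals $Z_T(t)$ computed with $\nu'$. Derivatives in $t_j$ are derivatives along $e$. The total mass of the measure affects only the constants in the proof of Theorem 1, so that proof applies to $\nu'$ with $\delta/2$ in place of $\delta$. ∎

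### 4.4 Partition Functions and Bayesian Inference

When $\nu$ is uniform on $\{\pm1\}$, $E$ is a multiple of an Ising partition function. Exact evaluation of such functions is #P-hard (Jerrum & Sinclair, 1993) and hard on average (Gamarnik & Kızıldağ, 2021). Approximation is NP-hard once the eigenvalues of the interaction may span an interval longer than one (Galanis et al., 2024). Bruna and Han (2024) transfer sampling hardness to Gaussian mixtures whose component variance vanishes with the dimension.

General dichotomies for partition functions (Bulatov & Grohe, 2005; Cai et al., 2013) treat finitely many spin values. For continuous measures, hardness is known for volumes of polytopes (Dyer & Frieze, 1988) and, by a reduction from cliques, for powers of quadratic forms on a simplex (Baldoni et al., 2011). Theorem 1 covers every non-Gaussian law, including log-concave ones, at arbitrarily weak coupling.

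There is also a Bayesian reading. If $x$ is an observation of $\xi$ with noise $\mathcal N(0,S)$, then $Z_S(x)$ is the marginal likelihood and $x+S\nabla\log Z_S(x)$ is the posterior mean. By Corollary 1.1, among i.i.d. priors with efficiently computable $f_r$, the posterior mean is #P-hard to compute to high precision unless the prior is Gaussian.

Several ingredients come from elsewhere. The argument that only Gaussians are free of complex zeros is that of Hudson (1974), and such zeros measure non-Gaussianity in quantum optics (Chabaud et al., 2020). Corollary 1.2 follows the random-line method of Lipton (1991), in the real-valued form of Aaronson and Arkhipov (2013). Lemma 2 is a numerical form of Berlekamp–Welch decoding (see Gemmell & Sudan, 1992).

## 5 Conclusions

Among policies with i.i.d. noise, the Gaussian RBF update of Fellows et al. is the only tractable one, unless #P-hard problems are tractable. The obstacle appears for a single, nearly isotropic, randomly drawn node. Under rETH and finite moments, it also appears for every admissible radial profile.

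These results concern growing action dimension and high accuracy, and do not prevent useful low-accuracy estimates. We have not determined the best exponent $c$ in Theorem 1, nor classified policies that lack a product structure.

## A Zeros of the Smoothed Policy

**Lemma 1 (Existence of a Simple Zero).** *If $\nu$ is not Gaussian, there are rationals $r>s$, arbitrarily close to $s$, such that $f_r$ has a simple complex zero.*

*Proof.* By (2), $f_s$ is entire of order at most two. If it had no zeros, Hadamard's factorisation theorem would make it the exponential of a polynomial of degree at most two. Being a probability density, it would equal some $\mathcal N(m,\sigma^2)$. Then $\mathcal F(\nu)(\omega)=e^{-im\omega-(\sigma^2-s)\omega^2/2}$. Boundedness forces $\sigma^2\ge s$, so $\nu$ would be Gaussian.

Thus $f_s$ has a zero $\zeta$, of some multiplicity $d\geq1$. We use the classical fact that the heat flow splits a multiple zero. The function $f_r(y)$ is jointly holomorphic near $(s,\zeta)$ and satisfies $\partial_rf_r=\frac12f_r''$. Therefore

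$$f_{s+\theta^2}(\zeta+\theta w)=\sum_{j,k\ge0}f_s^{(2j+k)}(\zeta)\,\frac{\theta^{2j+k}w^k}{2^j\,j!\,k!}.$$

After division by $\theta^d$, this converges locally uniformly in $w$, as $\theta\to0$, to

$$f_s^{(d)}(\zeta)\sum_{2j+k=d}\frac{w^k}{2^j\,j!\,k!}=\frac{f_s^{(d)}(\zeta)}{i^d\,d!}\,\mathrm{He}_d(iw).$$

The Hermite polynomial $\mathrm{He}_d$ has simple zeros. By Hurwitz's theorem, $f_{s+\theta^2}$ has a simple zero for every sufficiently small $\theta>0$. Take $\theta$ rational. ∎

## B Analytic Continuation from Inexact Values

**Lemma 2 (Robust Continuation).** *For integers $B,p\ge1$ there are efficiently computable rational nodes $w_1,\dots,w_N\in(0,2^{-p}]$, with $N=O(Bp)$, that have the following property. Let $h$ be holomorphic on $|w|<2$, real on the real axis, and bounded by $2^B$. Suppose we are given $N$ rationals, at least three fifths of which are within $2^{-20N}$ of the corresponding $h(w_j)$. Then we can compute, in polynomial time, a rational polynomial within $2^{-B}$ of $h$ on $|w|\le1$.*

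*Proof.* For an integer $D$ chosen below, put $R=2^{100}$, $N=5D$ and $\eta=R^{-D}=2^{-20N}$. The function $g(u)=2^{-B}h(2^{-p}u/R)$ is bounded by one on $|u|\le2R$. Its Taylor polynomial $T$ of degree less than $D$ is therefore within $\eta$ of $g$ on the unit disc.

Take $u_j=j/N$ and $w_j=2^{-p}u_j/R$. The rescaled data $y_j$ satisfy $|y_j-T(u_j)|\le2\eta$ at $3D$ or more nodes, which we call good.

Lagrange interpolation at any $d$ of the nodes $u_j$ amplifies errors on the unit disc by at most

$$\sum_{j=1}^d\frac{(2N)^{d-1}}{(j-1)!\,(d-j)!}=\frac{(4N)^{d-1}}{(d-1)!}\le e^{4N}\le K:=2^{30D}.$$

By linear programming, find real polynomials $U$ of degree at most $2D$ and $V$ of degree less than $3D$ such that:

- all coefficients of $U$ lie in $[-1,1]$ and one equals $1$ (try each position); and
- $|V(u_j)-y_jU(u_j)|\le6D\eta$ for every $j$.

A solution exists: let $U$ vanish at the bad nodes and put $V=TU$.

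For any solution, $V-TU$ has degree less than $3D$ and modulus at most $12D\eta$ at the good nodes. Its modulus is therefore at most $12DK\eta$ on the unit disc.

Since $U$ has a coefficient equal to one, its maximum modulus on the disc is at least one. So $|U(u_j)|<1/K$ at no more than $2D$ nodes. Interpolate $V/U$ at $D$ of the other nodes. On the disc, the result is within $12DK^3\eta\le2^{-D}$ of $T$.

By Cauchy's estimate, for $j<D$ we now know the $j$th Taylor coefficient of $h$ within $2^{B-D}(2^pR)^j$. Keep the coefficients with $j\le2B+1$. The discarded tail is at most $2^{-B-1}$ on $|w|\le1$. For a suitable $D=O(Bp)$, the errors in the retained coefficients also sum to at most $2^{-B-1}$. ∎

## C Proof for the Direction of the Update

**Lemma 3 (Local Stability).** *There is a constant $C$ such that, for $(x,S)\in\mathcal K_n$, real $\|e\|\le1$ and real symmetric $\|A\|\le1$, the function*

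$$\zeta\mapsto\log\frac{Z_{S+\zeta A}(x+\zeta e)}{Z_S(x)}$$

*is holomorphic and bounded by one on $|\zeta|\le1/(Cn)$.*

*Proof.* Put $q=(x-\xi)^\top S^{-1}(x-\xi)$. Let $\mathbb E_*$ denote expectation under the law of $\xi$ reweighted by $e^{-q/2}$ and normalised. Some bounded interval has $\nu$-mass at least $1/2$, so $\mathbb E\,e^{-q/2}\ge e^{-C_1n}$. Thus $\mathbb E_*e^{q/2}\le e^{C_1n}$. With $X=1+q/(2n)$, Jensen's inequality gives $\mathbb E_*e^X\le e^{1+C_1}$.

The ratio in the statement is $\mathbb E_*e^\Delta$, where $\Delta$ is the logarithm of the ratio of the two Gaussian densities. For $|\zeta|$ below a constant, the determinant contributes $O(n|\zeta|)$ to $\Delta$ and the quadratic form contributes $O((1+q)|\zeta|)$. Hence $|\Delta|\le C_2n|\zeta|X$.

If $|\zeta|\le\theta/(C_2n)$ for a small constant $\theta\le1$, convexity gives

$$|e^\Delta-1|\le e^{\theta X}-1\le\theta e^X.$$

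For $\theta\le\frac12e^{-1-C_1}$, the ratio is within $1/2$ of one, which proves the claim. ∎

*Proof of Corollary 1.1.* We keep the notation of Theorem 1. It suffices to compute $H(t,y)$ within $2^{-B}$, for $B\ge n$, $0<t\le\delta/4$ and $0<y\le\delta/2$, using queries of accuracy $2^{-O(B)}$.

Write $G=\nabla_x\log Z_S(x)$. By Lemma 3, Cauchy's estimate and polarisation, the $x$-derivatives of $\log Z$ of orders one to three are bounded by $\mathrm{poly}(n)$ on $\mathcal K_n$.

Append the coordinate $y_0$ as before. The gradient is then a positive multiple of $(G,\ f'(y_0)/f(y_0))$. The last entry is a nonzero constant, efficiently computable from values of $f$ by a difference quotient. So either kind of query, at accuracy $\varepsilon$, gives $G$ within $\mathrm{poly}(n)\,\varepsilon$. Finite differences with step $\sqrt\varepsilon$ then give $\nabla G$ within $\mathrm{poly}(n)\sqrt\varepsilon$.

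Formula (1) gives

$$\gamma(t):=\partial_t\log H(t,y)=\tfrac12\operatorname{tr}\big(A(\nabla G+GG^\top)\big),$$

so we can evaluate $\gamma$. By Lemma 3, $\gamma$ is holomorphic and $O(n)$ within distance $1/(2Cn)$ of $[0,t]$.

Split $[0,t]$ into $O(n)$ intervals $[t_0,t_0+\ell]$ with $\ell\le1/(4Cn)$. On each, apply Lemma 2 with $p=1$ to $w\mapsto\gamma(t_0+\ell w)$, and integrate the resulting polynomial. This evaluates

$$\log H(t,y)=n\log f(y)+\int_0^t\gamma(t')\,dt'$$

to any required accuracy $2^{-O(B)}$, from polynomially many queries of accuracy $2^{-O(B)}$. Since $H\le2^{O(n)}$, exponentiating gives $H(t,y)$ within $2^{-B}$. ∎
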